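\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\mat}{\operatorname{mat}}

\title{A Short Convergence Proof for Over-parameterized Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor decomposition is a basic model for studying how extra parameters help gradient descent. Wang, Wu, Lee, Ma and Ge (2020) proved that a variant of gradient descent approximates any symmetric rank-$r$ tensor in $(\R^d)^{\otimes l}$ to relative error $\epsilon$ with $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$ components. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. The proof compares an upper bound and a lower bound on the length of the path traced by the model tensor. It also bounds the average error over all epochs and allows a much larger step size.
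\end{abstract}

\section{Introduction}

Gradient descent often does better on a non-convex problem when the model is larger than necessary. Lazy training explains this for very large models, by linearizing around the initialization. Smaller models must adapt to the structure of the target, and their analysis is usually much harder.

Consider fitting a symmetric tensor $T^*\in(\R^d)^{\otimes l}$ of rank $r$ by a sum $T$ of $m$ rank-one tensors. \citet{wang} showed that lazy training needs $m=\Omega(d^{l-1})$. Their main theorem says that, with a small initialization and periodic re-initialization, $m=O(r^{2.5l}\epsilon^{-5}\log(d/\epsilon))$ is enough to reach error $\epsilon$. Their proof, the only one we know, takes twelve lemmas and several quoted probabilistic inequalities.

Our contribution is a proof from four lemmas, using only calculus, linear algebra and elementary probability. It shows that $T$ always travels a short total distance, while the expected distance it travels in an epoch controls the error at the start of that epoch. Three changes make it simpler.
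\begin{itemize}
\item We add up expected distances, so epochs need not be classified as successes or failures. A first moment then replaces Wick's theorem, the inequality of \citet{carbery}, and all concentration bounds.
\item We treat the update of a re-initialized component as a step of the shifted power method. One convexity inequality then replaces the second-order expansion of its normalized correlation.
\item We treat the gradient update and the rescaling of the coefficients as one step. One Taylor estimate for a single component then replaces three estimates of $dm\times dm$ Hessians.
\end{itemize}
We do not improve the bound on $m$. As a by-product, the power of $d$ in the number of iterations drops from $3l-4.5$ to $l/2-1$.

\subsection{Related work}

\paragraph{Over-parameterized tensor decomposition}
The algorithm, Theorem~\ref{thm:main} and the underlying mechanism are due to \citet{wang}: a new component that correlates with the residual grows exponentially unless $T$ moves, and moving $T$ costs objective value. We also take from them the bound on $P_BU$ in Lemma~\ref{lem:subspace}, the identity in~\eqref{eq:euler}, and the two cases behind~\eqref{eq:speed}. All of these are proved again here. For orthogonal tensors, \citet{ge} showed that a related gradient flow recovers the individual components.

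\paragraph{Mean field approach}
\citet{chizat} studied the global optimality of gradient flow for infinitely wide homogeneous models. The exponential growth argument appears in \citet{wei}, who obtained a polynomial rate at infinite width. \citet{decastro} analyze a discrete particle method with births and deaths, at a rate whose exponent depends on the dimension.

\paragraph{Power method and decoupling}
Both \citet{wang} and \citet{ge} note that small components behave like a power method. The convexity argument that we use for its monotonicity comes from \citet{kofidis} and \citet{kolda}; we add an error term to it. Our moment bound uses the classical technique of decoupling by polarization \citep[see][]{kwapien}.

\section{Notations}

The order $l\ge3$ is fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $l$. We write $\n{\cdot}$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. For a symmetric tensor $Q\in(\R^d)^{\otimes l}$, let $\mat(Q)$ be its $d\times d^{l-1}$ flattening. Viewing $u^{\otimes(l-1)}$ as a vector, the gradient of $u\mapsto\inner{Q}{u^{\otimes l}}$ is $l\mat(Q)u^{\otimes(l-1)}$.

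\section{Problem setup and challenges}

Let $1\le r\le d$ and $d\ge2$. The target is $T^*=\sum_{i=1}^r c_i^*(u_i^*)^{\otimes l}$ with $\n{T^*}=1$, and nothing else is assumed about its components. Let $S$ be the span of the $u_i^*$ and let $B=S^\perp$. We write $P_S$, $P_B$ and $\Pi=P_S^{\otimes l}$ for the orthogonal projections onto $S$, $B$ and $S^{\otimes l}$. The model, the residual and the objective are
\[
T=\sum_{i=1}^m a_ic_i^{l-2}u_i^{\otimes l},\qquad R=T-T^*,\qquad f=\frac12\n{R}^2+\lambda\sum_{i=1}^m\hat c_i^{\,l-2}\n{u_i}^l,
\]
where $a_i=\pm1$ and $c_i,\hat c_i>0$. Let $U$ be the matrix with columns $u_i$.

The analysis faces two challenges. First, the algorithm discards and rescales components, so $f$ is not monotone. Second, a random direction in $\R^d$ has correlation only about $d^{-l/2}$ with $T^*$. To replace $d$ by $r$, we have to follow a new component inside $S$, although it starts mostly in $B$.

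\section{Algorithm and main results}

Algorithm~\ref{alg} is the algorithm of \citet{wang}. It runs $K$ epochs of $H$ iterations, with step size $\eta$ and initialization radius $\delta$. We abbreviate
\[
N=m+K,\qquad \gamma=\sqrt{dN},\qquad b=\sqrt N\,\delta.
\]
To \emph{initialize} component $i$ is to draw $u_i$ uniformly from the sphere of radius $\delta$, draw an independent uniform sign $a_i$, and set $c_i=\gamma/\n{u_i}$ and $\hat c_i=1/\n{u_i}$.

\begin{algorithm}[htbp]
\caption{Gradient descent with re-initialization \citep{wang}}\label{alg}
\begin{algorithmic}
\State Initialize all $m$ components.
\For{$k=1,\dots,K$}
\State Re-initialize a component whose norm $\n{u_j}$ is smallest.
\For{$t=1,\dots,H$}
\State \emph{Gradient step:} compute $U'=U-\eta\nabla_Uf$, with all $c_i,\hat c_i$ held fixed;
\State \qquad multiply each $c_i$ and $\hat c_i$ by $\n{u_i}/\n{u_i'}$, and replace $U$ by $U'$.
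\State \emph{Switch:} divide $c_i$ by $\gamma$ if $\n{u_i}>2b$ for the first time since $i$ was last initialized.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $T^{(k)}$ be the model tensor at the start of epoch $k$, before the re-initialization, and let $R^{(k)}=T^{(k)}-T^*$.

\begin{theorem}[\citealp{wang}]\label{thm:main}
Let $0<\epsilon\le1$ and $L=\log(d/\epsilon)$. There are parameters
\begin{gather*}
m=O\Big(\frac{r^{2.5l}L}{\epsilon^5}\Big),\qquad K=O\Big(\frac{r^{2l}L}{\epsilon^4}\Big),\qquad \lambda=\Theta\Big(\frac{\epsilon}{r^{0.5l}}\Big),\\
\delta=\Theta\Big(\frac{\lambda^{5l-1.5}}{d^{l-1.5}L^{l+0.5}}\Big),\qquad \eta=\delta^3,\qquad H=O\Big(\frac{L}{\lambda\eta}\Big)
\end{gather*}
for which, with probability at least $0.99$, some $k\le K$ satisfies $\n{T^{(k)}-T^*}\le\epsilon$.
\end{theorem}

This is Theorem~3 of their paper. Substituting $\lambda$ gives exactly the orders of $\delta$, $\eta$ and $H$ in the formal version in their Appendix~C. We deduce it by Markov's inequality from the following bound on the average error.

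\begin{theorem}\label{thm:avg}
There are $\lambda_0,C_0>0$, depending only on $l$, such that whenever
\begin{equation}\label{eq:cond}
0<\lambda\le\lambda_0,\qquad m\ge\frac{10K}{\lambda},\qquad b\le\gamma^{-l},\qquad \eta\le\lambda\gamma^{2-l},\qquad 2\log\frac1\delta\le\eta\lambda H\le\lambda^4K,
\end{equation}
Algorithm~\ref{alg} satisfies
\[
\frac1K\sum_{k=1}^K\E\n{T^{(k)}-T^*}\le C_0\,r^{l/2}\lambda .
\]
\end{theorem}

\section{Summary of our techniques}

In epoch $k$, let $T_{-1}=T^{(k)}$, let $T_0$ be the tensor after the re-initialization, and let $T_t$ be the tensor after iteration $t$. The distance traveled in the epoch is
\[
V_k=\sum_{t=0}^H\n{T_t-T_{t-1}}.
\]
Theorem~\ref{thm:avg} follows from the two inequalities
\begin{equation}\label{eq:two}
\sum_{k=1}^KV_k=O(\lambda K)\qquad\text{and}\qquad \E\n{R^{(k)}}\le O(r^{l/2})\,(\E V_k+\lambda).
\end{equation}
This section states the lemmas behind them, and the appendices contain the complete proofs. Lemmas~\ref{lem:short}--\ref{lem:long} assume~\eqref{eq:cond} and hold for every outcome of the random choices. A \emph{state} means the parameters just after the initialization, a re-initialization or a complete iteration.

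\subsection{Upper bound on the path length}

A gradient step that lowers $f$ by $\Delta$ moves $T$ by $O(\sqrt{\eta\Delta/\lambda})$. All other operations in the whole run together raise $f$ by at most $1/2$. One application of Cauchy--Schwarz then gives the first inequality.

\begin{lemma}\label{lem:short}
Throughout the algorithm $f\le1$. Moreover, $\sum_{k=1}^KV_k=O(\lambda K)$.
\end{lemma}

\subsection{Lower bound on the path length}

A gradient step multiplies $P_BU$ by a contraction. This keeps the residual close to $S^{\otimes l}$.

\begin{lemma}\label{lem:subspace}
In every state, $\n{P_BU}\le b$ and $\n{R-\Pi R}=O(b/\sqrt\lambda)$.
\end{lemma}

Hence the projection of the new component onto $S$ runs a slightly perturbed power method. Its correlation with $-R$ can fall by little more than the distance that $T$ travels. But the correlation has to fall to $O(\lambda)$, since otherwise the component would outgrow the bound $f\le1$.

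\begin{lemma}\label{lem:long}
Let $w_0$ and $a$ be the vector and the sign drawn in epoch $k$. Suppose that $\n{P_Sw_0}\ge\delta/(4\sqrt d)$, and let $x_0=P_Sw_0/\n{P_Sw_0}$. Then
\[
-a\inner{\Pi R^{(k)}}{x_0^{\otimes l}}\le V_k+(8^l+1)\lambda .
\]
\end{lemma}

The second inequality in~\eqref{eq:two} comes from averaging this over $w_0$ and $a$, using a moment bound.

\begin{lemma}\label{lem:moment}
If $Q\in(\R^n)^{\otimes l}$ is symmetric and $x$ is a uniform unit vector in $\R^n$, then $\E|\inner{Q}{x^{\otimes l}}|\ge\Omega(n^{-l/2})\n{Q}$.
\end{lemma}

\section{Conclusion}

We have derived the theorem of \citet{wang} from two estimates on the length of the optimization path. The rank of $T^*$ enters only through $\dim S$, in Lemma~\ref{lem:moment}. The factor $\log(d/\epsilon)$ in $m$ comes from the time that a new component needs to grow. It would be interesting to know whether this algorithm also succeeds with $m$ independent of $d$.

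\begin{thebibliography}{9}

\bibitem[Carbery and Wright(2001)]{carbery}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8(3):233--248.

\bibitem[Chizat and Bach(2018)]{chizat}
Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{Advances in Neural Information Processing Systems}. arXiv:1805.09545.

\bibitem[De~Castro et~al.(2026)]{decastro}
De~Castro, Y., Gadat, S., and Marteau, C. (2026). Fast Spawn\&Prune (FS\&P): Global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784.

\bibitem[Ge et~al.(2021)]{ge}
Ge, R., Ren, Y., Wang, X., and Zhou, M. (2021). Understanding deflation process in over-parametrized tensor decomposition. In \emph{Advances in Neural Information Processing Systems}. arXiv:2106.06573.

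\bibitem[Kofidis and Regalia(2002)]{kofidis}
Kofidis, E. and Regalia, P.~A. (2002). On the best rank-1 approximation of higher-order supersymmetric tensors. \emph{SIAM Journal on Matrix Analysis and Applications}, 23(3):863--884.

\bibitem[Kolda and Mayo(2011)]{kolda}
Kolda, T.~G. and Mayo, J.~R. (2011). Shifted power method for computing tensor eigenpairs. \emph{SIAM Journal on Matrix Analysis and Applications}, 32(4):1095--1124.

\bibitem[Kwapie\'n(1987)]{kwapien}
Kwapie\'n, S. (1987). Decoupling inequalities for polynomial chaos. \emph{Annals of Probability}, 15(3):1062--1071.

\bibitem[Wang et~al.(2020)]{wang}
Wang, X., Wu, C., Lee, J.~D., Ma, T., and Ge, R. (2020). Beyond lazy training for over-parameterized tensor decomposition. In \emph{Advances in Neural Information Processing Systems}. arXiv:2010.11356.

\bibitem[Wei et~al.(2019)]{wei}
Wei, C., Lee, J.~D., Liu, Q., and Ma, T. (2019). Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. In \emph{Advances in Neural Information Processing Systems}. arXiv:1810.05369.

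\end{thebibliography}

\appendix

\section{Detailed proofs of Theorems~\ref{thm:main} and~\ref{thm:avg}}

Conditions~\eqref{eq:cond} force $\delta\le1/2$, and therefore
\begin{equation}\label{eq:sizes}
K\ge\lambda^{-4},\qquad \gamma^2\ge N\ge 10K/\lambda,\qquad \eta\le\lambda/\gamma\le\lambda^2 .
\end{equation}
The implied constants in the lemmas and their proofs do not depend on $\lambda_0\le 1/10$. By choosing $\lambda_0$ small, we can thus make any $O(\lambda)$ quantity smaller than a given constant. We first derive the theorems from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Condition on the history before epoch $k$, and write $w_0=\delta z/\n{z}$ with $z$ standard Gaussian in $\R^d$. Let $\mathcal E$ be the event $\n{P_Sw_0}\ge\delta/(4\sqrt d)$. A single coordinate in $S$ gives $\Pr[\n{P_Sz}<1/2]\le1/\sqrt{2\pi}$, and Markov's inequality gives $\Pr[\n{z}^2>4d]\le1/4$. Hence $\Pr[\mathcal E]\ge1/3$.

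The direction $x_0$ is uniform on the unit sphere of $S$. Since $\mathcal E$ depends only on $\n{P_Sz}$ and $\n{P_Bz}$, the three objects $x_0$, $a$ and $\mathcal E$ are independent. Let $\rho=-a\inner{\Pi R^{(k)}}{x_0^{\otimes l}}$, which has a symmetric distribution. Lemmas~\ref{lem:long} and~\ref{lem:moment} give
\[
\E V_k+(8^l+1)\lambda\ \ge\ \E\big[\mathbf 1_{\mathcal E}\max(\rho,0)\big]\ \ge\ \tfrac16\E|\rho|\ \ge\ \Omega(r^{-l/2})\n{\Pi R^{(k)}}.
\]
By Lemma~\ref{lem:subspace} and~\eqref{eq:sizes}, $\n{R^{(k)}}\le\n{\Pi R^{(k)}}+O(\lambda)$. Averaging over the history proves the second inequality in~\eqref{eq:two}. Now sum over $k$ and apply Lemma~\ref{lem:short}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda=\min\{\lambda_0,1/(100C_0)\}\,\epsilon/r^{l/2}$. For a constant $\kappa\ge1$ to be chosen, set
\[
K=\Big\lceil\frac{\kappa L}{\lambda^4}\Big\rceil,\qquad m=\Big\lceil\frac{10K}{\lambda}\Big\rceil,\qquad \delta=\min\Big\{\frac{\gamma^{-l}}{\sqrt N},\ \frac{\lambda^{5l-1.5}}{d^{l-1.5}L^{l+0.5}}\Big\}.
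\]
Take any $\eta\le\lambda\gamma^{2-l}$. The value $\eta=\delta^3$ qualifies, because $\delta\le\gamma^{-l}$ and $\gamma^{-2}\le\lambda$. Let $H=\lceil2\log(1/\delta)/(\eta\lambda)\rceil$. Since $r\le d$, we have $\log(1/\delta)=O(L+\log\kappa)$. So $\eta\lambda H\le\kappa L\le\lambda^4K$ once $\kappa$ is a large enough constant, and~\eqref{eq:cond} holds.

The first term in the minimum is $\Theta(\lambda^{2.5l+2.5}d^{-l/2}L^{-(l+1)/2})$, which for $l\ge3$ is at least a constant times the second. Thus all parameters have the stated orders. Theorem~\ref{thm:avg} gives $\E\min_k\n{R^{(k)}}\le\epsilon/100$, and Markov's inequality finishes the proof.
\end{proof}

Taking $\eta=\lambda\gamma^{2-l}$ in this proof gives $KH=d^{l/2-1}\,\mathrm{poly}(r,1/\epsilon,\log d)$ iterations, as claimed in the introduction.

\subsection{Upper bound on the path length}

The algorithm keeps $\hat c_i=1/\n{u_i}$. Hence $f=\frac12\n{R}^2+\lambda\n{U}^2$, and the matrix $G=\nabla_Uf$ in the gradient step has columns
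\begin{equation}\label{eq:grad}
g_i=l\,a_ic_i^{l-2}\mat(R)\,u_i^{\otimes(l-1)}+l\lambda u_i .
\end{equation}
The number $s_i=(c_i\n{u_i})^{l-2}$ equals $\gamma^{l-2}$ until component $i$ switches, and equals $1$ afterwards. Let $M$ be the matrix with columns $a_ic_i^{l-2}u_i^{\otimes(l-1)}$, whose norms are $s_i\n{u_i}$. In any state an unswitched component has $\n{u_i}\le2b$, so $s_i\n{u_i}\le2\gamma^{-2}$. Every state with $f\le1$ therefore satisfies
\begin{equation}\label{eq:bounds}
\n{R}\le\sqrt2,\qquad \n{U}^2\le1/\lambda,\qquad \n{M}^2\le1/\lambda+4m\gamma^{-4}\le2/\lambda .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
\textbf{Gradient steps.} Consider a gradient step from a state with $f\le1$, and mark the values after it (before any switch) with a prime. By~\eqref{eq:grad},
\[
\n{\eta g_i}\le O(\eta\gamma^{l-2})\n{u_i}\le O(\lambda)\n{u_i}\le\n{u_i}/2 .
\]
In particular, the segment from $u_i$ to $u_i'$ avoids the origin.

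We have $T=\sum_ia_is_i\phi(u_i)$ with $\phi(u)=\n{u}^{2-l}u^{\otimes l}$, and the step does not change $s_i$. For $j\le2$, the $j$-th derivatives of the two factors of $\phi$ along a unit vector have norms $O(\n{u}^{2-l-j})$ and $O(\n{u}^{l-j})$. So the first and second derivatives of $\phi$ along a unit vector have norms $O(\n{u})$ and $O(1)$. The first of these bounds, Cauchy--Schwarz and~\eqref{eq:bounds} give
\begin{equation}\label{eq:move}
\n{T'-T}\le O(\eta)\sum_is_i\n{u_i}\n{g_i}\le O(\eta/\sqrt\lambda)\n{G}.
\end{equation}

Holding $R$ fixed, put $p_i(u)=a_is_i\inner{R}{u^{\otimes l}}+\lambda\n{u}^l$ and $\psi_i(u)=\n{u}^{2-l}p_i(u)$. Then $g_i=\n{u_i}^{2-l}\nabla p_i(u_i)$. Euler's identity $\inner{\nabla p_i(u)}{u}=l\,p_i(u)$ yields
\begin{equation}\label{eq:euler}
\nabla\psi_i(u_i)=g_i-\frac{l-2}{l}\,\frac{\inner{g_i}{u_i}}{\n{u_i}^2}\,u_i,\qquad\text{so}\qquad\inner{\nabla\psi_i(u_i)}{g_i}\ge\frac2l\n{g_i}^2 .
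\end{equation}
The Hessian of $\psi_i=a_is_i\inner{R}{\phi}+\lambda\n{\cdot}^2$ has operator norm $O(\gamma^{l-2})$. We expand the square in $f'$ and apply Taylor's theorem to each $\psi_i$:
\[
f'-f=\sum_i\big(\psi_i(u_i')-\psi_i(u_i)\big)+\frac12\n{T'-T}^2\le-\eta\Big(\frac2l-O\big(\eta\gamma^{l-2}+\eta/\lambda\big)\Big)\n{G}^2\le-\frac\eta l\n{G}^2 .
\]
The last step uses $\eta\gamma^{l-2}+\eta/\lambda\le2\lambda$. Together with~\eqref{eq:move}, this shows that
\begin{equation}\label{eq:step}
f'\le f\qquad\text{and}\qquad\n{T'-T}^2\le O(\eta/\lambda)\,(f-f').
\end{equation}

\textbf{Jumps.} Start from the empty model, where $T=0$ and $f=1/2$. Apart from gradient steps, the run consists of $N$ insertions of a new component, $K$ deletions and at most $N$ switches. Call these operations jumps, and consider the run up to and including the first operation, if any, that makes $f>1$.

An unswitched component has norm at most $3b$, even at the moment of its switch. Inserting, deleting or switching it moves $T$ by at most $\gamma^{l-2}(3b)^2\le9\gamma^{-5}$. A switched component is deleted only if it has the smallest norm, and then $T$ moves by $\n{u_j}^2\le1/(\lambda m)$. So the jumps have total length at most
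\[
K/(\lambda m)+27N\gamma^{-5}\le1/5 .
\]
A jump of length $h\le1/5$ raises $\frac12\n{R}^2$ by at most $\sqrt2h+h^2/2\le2h$. Among the jumps, only insertions raise the regularizer, by at most $\lambda N\delta^2\le1/10$ in total. The increases of $f$ thus sum to at most $1/2$, so $f$ never exceeds $1$.

\textbf{Total length.} Since $f\ge0$, the decreases $f-f'$ over all $KH$ gradient steps sum to at most $1$. By~\eqref{eq:step}, Cauchy--Schwarz and $\eta H\le\lambda^3K$,
\[
\sum_kV_k\le\frac15+O\big(\sqrt{KH\eta/\lambda}\big)=O(\lambda K).\qedhere
\]
\end{proof}

\subsection{Lower bound on the path length}

By Lemma~\ref{lem:short}, the bounds~\eqref{eq:bounds} hold in every state.

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Since $\mat(T)=UM^\top$ and $P_B\mat(T^*)=0$, we have $P_B\mat(R)=P_BUM^\top$. Equation~\eqref{eq:grad} reads $G=l\mat(R)M+l\lambda U$, so
\[
P_BU'=P_BU\big(I-\eta l(M^\top M+\lambda I)\big).
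\]
The last factor is symmetric with eigenvalues in $[0,1]$, because $\eta l(\n{M}^2+\lambda)=O(\lambda)$. Hence only the $N$ insertions can increase $\n{P_BU}^2$, each by at most $\delta^2$. This proves $\n{P_BU}\le b$.

Next, $I-\Pi=\sum_{j=1}^lP_S^{\otimes(j-1)}\otimes P_B\otimes I^{\otimes(l-j)}$. As $R$ is symmetric, it follows that $\n{R-\Pi R}\le l\n{P_B\mat(R)}\le lb\n{M}=O(b/\sqrt\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $w_t$ be the new component after $t$ iterations, and let $R_t=T_t-T^*$. Put
\[
v_t=P_Sw_t,\qquad x_t=v_t/\n{v_t},\qquad q_t(x)=-a\inner{\Pi R_t}{x^{\otimes l}}.
\]
Suppose that the lemma fails, so that $q_{-1}(x_0)>V_k+(8^l+1)\lambda$. We show by induction that for $0\le t<H$,
\begin{equation}\label{eq:induct}
\n{v_{t+1}}\ge e^{\eta\lambda}\n{v_t}\qquad\text{and}\qquad q_t(x_{t+1})\ge q_t(x_t)-\lambda/H .
\end{equation}
Since $e^{\eta\lambda H}\ge\delta^{-2}$ and $\delta\le1/\gamma$, this gives $\n{v_H}\ge1/(4\sqrt d\,\delta)\ge\sqrt N/4>1/\sqrt\lambda$, which contradicts~\eqref{eq:bounds}.

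Assume~\eqref{eq:induct} for all steps before $t$. Then $\n{v_t}\ge\n{v_0}\ge b/(4\gamma)$. On the unit sphere $|q_j-q_{j-1}|\le\n{T_j-T_{j-1}}$, so also
\[
q_t(x_t)\ge q_{-1}(x_0)-V_k-\lambda\ge8^l\lambda .
\]

\textbf{The update inside $S$.} Let $c$ be the current coefficient of the component, and let $\sigma=(c\n{v_t})^{l-2}$. Before the switch, $c=\gamma/\n{w_t}\ge\gamma/(2b)$, so $c\n{v_t}\ge1/8$. If the switch took place at a time $j\le t$, then Lemma~\ref{lem:subspace} gives $\n{v_t}\ge\n{v_j}\ge\n{w_j}-b>b$, so $c\n{v_t}\ge\n{v_t}/(\n{v_t}+b)\ge1/2$. In both cases
\begin{equation}\label{eq:speed}
8^{2-l}\le\sigma\le\gamma^{l-2}.
\end{equation}
Now project~\eqref{eq:grad} onto $S$, and split $R_t$ into $\Pi R_t$ and $R_t-\Pi R_t$. We obtain
\[
y:=\frac{v_{t+1}}{\n{v_t}}=(1-\eta l\lambda)\,x_t+\eta\sigma\nabla q_t(x_t)+\eta\zeta,\qquad \n{\zeta}\le l\gamma^{l-2}\,\frac{\n{w_t}}{\n{v_t}}\,\n{R_t-\Pi R_t}.
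\]
Here $\n{w_t}\le\n{v_t}+b\le5\gamma\n{v_t}$. By Lemma~\ref{lem:subspace}, $b\le\gamma^{-l}$ and~\eqref{eq:sizes}, we get $\n{\zeta}^2=O(1/(\lambda\gamma^2))=O(1/K)$. In particular, $\n{\zeta}=O(\lambda^2)$.

\textbf{The norm grows.} By Euler's identity and $\sigma q_t(x_t)\ge64\lambda$,
\[
\n{y}\ge\inner{y}{x_t}\ge1+\eta l\big(\sigma q_t(x_t)-\lambda\big)-\eta\n{\zeta}\ge1+2\eta\lambda\ge e^{\eta\lambda}.
\]

\textbf{The correlation persists.} Let $F(x)=\frac12(1-\eta l\lambda)\n{x}^2+\eta\sigma q_t(x)$, so that $\nabla F(x_t)=y-\eta\zeta$. On the unit ball, the Hessian of $\eta\sigma q_t$ has operator norm $O(\eta\gamma^{l-2})=O(\lambda)$, so $F$ is convex there. Put $h=x_{t+1}-x_t$. Since $x_t$ and $x_{t+1}=y/\n{y}$ are unit vectors, $\inner{y}{h}=\frac12\n{y}\n{h}^2\ge\frac12\n{h}^2$. Therefore
\[
\eta\sigma\big(q_t(x_{t+1})-q_t(x_t)\big)=F(x_{t+1})-F(x_t)\ge\inner{y-\eta\zeta}{h}\ge\tfrac12\n{h}^2-\eta\n{\zeta}\n{h}\ge-\tfrac12\eta^2\n{\zeta}^2 .
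\]
By~\eqref{eq:speed} and $\eta H\le\lambda^3K$, we conclude that $q_t(x_t)-q_t(x_{t+1})\le O(\eta/K)\le O(\lambda^3/H)\le\lambda/H$. This completes the induction.
\end{proof}

\section{Tools}

It remains to prove the moment bound, which does not involve the algorithm.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $z,z_1,\dots,z_l$ be independent standard Gaussian vectors in $\R^n$, and let $z(i)$ be the $i$-th coordinate of $z$. For a matrix $A$ with $n$ columns and singular values $\tau_i$, rotation invariance and Jensen's inequality give
\[
\E\n{Az}=\E\n{(\tau_i|z(i)|)_i}\ge\n{(\tau_i\E|z(i)|)_i}=\sqrt{2/\pi}\,\n{A}.
\]
Applying this to one mode of $Q$ at a time, we get $\E|\inner{Q}{z_1\otimes\dots\otimes z_l}|\ge(2/\pi)^{l/2}\n{Q}$.

For independent uniform signs $\xi_1,\dots,\xi_l$, expanding the tensor power gives the polarization formula
\[
l!\,\inner{Q}{z_1\otimes\dots\otimes z_l}=\E_\xi\Big[\xi_1\cdots\xi_l\,\inner{Q}{(\xi_1z_1+\dots+\xi_lz_l)^{\otimes l}}\Big].
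\]
For fixed signs, $\sum_j\xi_jz_j$ has the distribution of $\sqrt l\,\n{z}\,x$, with $x$ independent of $z$. Taking absolute values and expectations,
\[
l!\,(2/\pi)^{l/2}\n{Q}\le l^{l/2}\cdot\E\n{z}^l\cdot\E|\inner{Q}{x^{\otimes l}}|.
\]
Finally, the power mean inequality gives $\E\n{z}^l\le n^{l/2}\,\E|z(1)|^l=O(n^{l/2})$.
\end{proof}

\end{document}
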